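\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathbb{M}_n}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\lc}{\underline{c}}
\allowdisplaybreaks

\title{A cube-root law for the worst-case error of resampling-based confidence bands in adaptive studies with competing risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence bands for the average treatment effect on a cumulative incidence function are commonly calibrated by resampling. When subjects enter at different times, however, recruitment, treatment and censoring may react to earlier outcomes. We determine how far such dependence can raise the error probability, for cause-specific Cox models with categorical covariates and an arbitrary adaptive design with bounded total censoring. Efron's bootstrap, the influence function approach and the wild bootstrap are shown to give asymptotically equal critical values. At nominal level $\alpha$, their worst-case large-sample error is
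\[\alpha\,\exp\big\{(\kappa+o(1))\,(2\log(1/\alpha))^{1/3}\big\},\qquad \alpha\to0,\]
and we identify $\kappa$. If $\Gamma$ bounds the sum of the cumulative censoring hazards of the covariate groups, then $0<\kappa\le\frac32\Gamma^{2/3}$, with equality for the nonparametric g-formula. For the log-rank test, $\kappa=\frac32(\omega_0\Gamma/2)^{2/3}$, where $\omega_0\tanh\omega_0=1$. A single interim look suffices to attain these constants.
\end{abstract}

\section{Introduction}

The effect of a treatment on a time-to-event outcome with competing risks is often summarized by the difference between two standardized cumulative incidence functions. This average treatment effect (ATE) can be estimated by combining cause-specific Cox models with the g-formula \citep{ozenne}. \citet{rf} studied three resampling schemes for the resulting process under independent sampling: Efron's bootstrap, multipliers attached to the influence function, and the martingale-based wild bootstrap \citep[cf.][]{lin,dietrich}. One motive for the wild bootstrap is that study data are often dependent, for instance because follow-up is driven by the accumulating events \citep{rbf}. It is therefore natural to ask how much protection against dependence any of these methods offers.

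The difficulty is that a study with staggered entry has two time scales. Decisions are taken in calendar time, whereas risk sets are formed in time since entry. The risk set at a given study time may thus depend on what happened to earlier recruits at that same study time. The available limit theory treats designs whose risk sets or covariate averages stabilize \citep{sellke,bilias,luo}. Without stability, the relevant quantity is the largest error probability that a design can produce. For a normal mean and one reassessment of the sample size, \citet{ph} showed that a one-sided test with level $\alpha$ and critical value $\zeta$ has worst-case error $\alpha+e^{-\zeta^2/2}/4$, an inflation by a factor of order $\zeta$. \citet{graf} also let the allocation ratio change, and \citet{magirr} computed worst-case errors for two-stage survival trials in which the length of follow-up is modified. In these results the design selects finitely many numbers. A survival study can select a whole censoring distribution, and to our knowledge the worst case has not been determined in that generality, even for the log-rank test. Anytime-valid methods \citep{terschure,deroos} address a different question, since they replace the standard procedures.

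Here we solve this problem for small error levels. Recruitment, treatment and censoring may depend on the entire past and may be revised continuously. We first show that no such design separates the three resampling schemes to first order. The main result is that the worst-case error exceeds the nominal one by the factor $\exp\{(\kappa+o(1))\zeta^{2/3}\}$, which outgrows every power of $\zeta$. Adding $\kappa\zeta^{-1/3}$ to the critical value is, to first order, necessary and sufficient to restore the level. The constant $\kappa$ is characterized for every model considered, and it is evaluated for the nonparametric g-formula and for the log-rank test. The proofs reduce the search over designs to the Wills functional of a set of monotone functions. They draw on work of \citet{tsirelson}, \citet{vitale}, \citet{gao} and \citet{mourtada}.

Section~\ref{sec:setting} describes the model and the designs, and Section~\ref{sec:resampling} compares the resampling schemes. The worst-case error is derived in Section~\ref{sec:worst} and discussed in Section~\ref{sec:discussion}.

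\section{Setting and Notation}\label{sec:setting}

Each subject has a pattern $x=(a,z)\in\X=\{0,1\}\times\mathcal Z$, consisting of a treatment $a$ and a covariate $z$ from a finite set. The patterns are partitioned into strata, and $x'\sim x$ means that two patterns share a stratum. At study time $u\in[0,\tau]$, the hazard of cause $k\in\{1,\dots,K\}$ is
\[\lambda_{xk}(u)=\lambda^0_{xk}(u)\exp(\bs\beta_k^T\bs x),\]
where $\bs x\in\mathbb R^d$ is the regressor vector of pattern $x$. The baseline $\lambda^0_{xk}$ is positive and continuous and depends on $x$ only through its stratum. We assume that no function $\bs b^T\bs x$ with $\bs b\ne\bs0$ is constant on every stratum, and that $a$ is either a regressor or constant on every stratum. One stratum gives the usual cause-specific Cox models. Singleton strata with $d=0$ give the \emph{saturated model}. Write $\Lambda_{xk}=\int_0^\cdot\lambda_{xk}$, $S_x=\exp(-\sum_k\Lambda_{xk})$ and $F_x=\int_0^\cdot S_x\,d\Lambda_{x1}$. The hazards are fixed throughout.

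A \emph{design} for at most $n$ subjects is defined on a filtration $(\mathscr F_s)$ in calendar time. Subject $i$ enters at a stopping time $E_i\le\infty$, has an $\mathscr F_{E_i}$-measurable pattern $X_i$, and leaves by failure or censoring at a stopping time $E_i'\in[E_i,E_i+\tau]$. Its observed failures from cause $k$ have intensity $\one\{E_i<s\le E_i'\}\lambda_{X_ik}(s-E_i)$, and no two failures occur at the same calendar time. Censoring is thus independent in the counting process sense.

For enrolled subjects, let $Y_i(u)=\one\{E_i'-E_i\ge u\}$, let $N_{ik}(u)$ count failures in study time, and put $M_{ik}=N_{ik}-\int_0^\cdot Y_i\,d\Lambda_{X_ik}$. The sums over the subjects of pattern $x$ are $Y_x$, $N_{xk}$ and $M_{xk}$. Fix $\Gamma>0$ and $0<\varepsilon\le1/|\X|$. We denote by $\mathfrak D$ the class of all sequences of designs with
\begin{equation}\label{eq:class}
\min_x\frac{Y_x(0)}n\ge\varepsilon-o_p(1),\qquad \sum_x\log\frac{Y_x(0)S_x(\tau)}{Y_x(\tau)}\le\Gamma+o_p(1).
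\end{equation}
Each summand is the realized cumulative censoring hazard of one pattern. No convergence of the risk sets is assumed.

With $Q_n$ the distribution of $z$ among the enrolled subjects, the target is
\[ATE_n(t)=\sum_zQ_n(z)\{F_{(1,z)}(t)-F_{(0,z)}(t)\},\qquad t\in\mathcal T,\]
where $\mathcal T\subset(0,\tau]$ is a compact interval or a single point. We standardize to the enrolled subjects because an adaptive design need not sample from any population. (Under independent sampling, centering at the population effect adds a covariate term of the same order as the martingale term below.) The g-formula estimator $\widehat{ATE}$ inserts the partial likelihood and Breslow estimators, and $U_n=\sqrt n(\widehat{ATE}-ATE_n)$.

A \emph{profile} is a vector $c=(c_x)$ of positive nonincreasing functions on $[0,\tau]$ such that
\[\min_xc_x(0)\ge\varepsilon,\qquad\sum_xc_x(0)\le1,\qquad\sum_x\log\{c_x(0)/c_x(\tau)\}\le\Gamma.\]
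One may think of $nc_x(u)$ as the number of subjects of pattern $x$ who are followed until $u$ unless they fail. The set of profiles is $\mathcal C$, and we write $\gamma_x=-\log c_x$. A profile determines the distribution $Q(z)\propto c_{(0,z)}(0)+c_{(1,z)}(0)$ and the quantities
\begin{gather*}
m_{xk}=c_xS_x\lambda_{xk},\qquad \bar m_{xk}=\sum_{x'\sim x}m_{x'k},\qquad \bs d_{xk}=\bs x-\sum_{x'\sim x}\frac{m_{x'k}}{\bar m_{xk}}\bs x',\\
H_{xk}(u)=(2a-1)Q(z)\big[\one\{k=1\}S_x(u)-F_x(t)+F_x(u)\big]\one\{u\le t\},\\
\bs\Sigma_k=\sum_x\int m_{xk}\bs d_{xk}\bs d_{xk}^T\,du,\qquad \bs b_k=\bs\Sigma_k^{-1}\sum_x\int H_{xk}\bs d_{xk}\lambda_{xk}\,du.
\end{gather*}
Integrals without limits extend over $[0,\tau]$. For arrays of functions $f=(f_{xk})$, let $\langle f,g\rangle_c=\sum_{x,k}\int f_{xk}g_{xk}m_{xk}\,du$, with norm $\|\cdot\|_c$. This notation is also used for positive functions $c$ that are not profiles. The influence function and its standardized version are
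\begin{equation}\label{eq:phi}
(\phi_{c,t})_{xk}=\frac{\sum_{x'\sim x}H_{x'k}\lambda_{x'k}}{\bar m_{xk}}+\bs b_k^T\bs d_{xk},\qquad \sigma_{c,t}=\|\phi_{c,t}\|_c,\qquad e_{c,t}=\frac{\phi_{c,t}}{\sigma_{c,t}}.
\end{equation}

The letter $C$ stands for constants that depend only on the model, $\Gamma$, $\varepsilon$ and $\mathcal T$, and $\|f\|_{BV}$ is the supremum norm plus the total variation. Since $c_x\ge\varepsilon e^{-\Gamma}$, the matrices $\bs\Sigma_k$ are uniformly positive definite. The baseline hazards cancel from the ratios in (\ref{eq:phi}), so $\|\phi_{c,t}\|_{BV}\le C$. For $f_{xk}=a\one\{k=1\}$ one has $\langle\phi_{c,t},f\rangle_c=\sum_x\int aH_{x1}\lambda_{x1}\,du\ge t/C$, whence $\sigma_{c,t}\ge1/C$ on $\mathcal T$. Consequently,
\begin{equation}\label{eq:reg}
\|e_{c,t}\|_{BV}\le C,\qquad \|e_{c,t}-e_{c,t'}\|_c^2\le C|t-t'|.
\end{equation}

\section{Resampling under an adaptive design}\label{sec:resampling}

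Put $W_{xk}=n^{-1/2}M_{xk}$ and $\M(f)=\sum_{x,k}\int f_{xk}\,dW_{xk}$. The process $W_{xk}$ need not be a martingale in study time. For deterministic $f$, however, $\M(f)$ is the terminal value of a martingale in calendar time, a fact also used by \citet{luo}. This is enough to retain the expansion of \citet{cheng} and \citet{rf}, with a profile that stays random.

\begin{lemma}\label{lem:rep}
For every sequence in $\mathfrak D$, the following statements hold.
\begin{enumerate}
\item[(i)] If random $f_n$ satisfy $\|f_n\|_{BV}=O_p(1)$, then $\M(f_n)=O_p(1)$. If also $\int|f_n|\,du=o_p(1)$, then $\M(f_n)=o_p(1)$.
\item[(ii)] There are random $c_n\in\mathcal C$ with $Y_x/n=c_{n,x}S_x+o_p(1)$ uniformly on $[0,\tau]$.
\item[(iii)] $U_n(t)=\M(\phi_{c_n,t})+o_p(1)$ uniformly on $\mathcal T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $W=W_{xk}$. The calendar-time martingale with terminal value $W(u')-W(u)$ has jumps of size $n^{-1/2}$ and predictable variation at most $C|u'-u|$. The Burkholder--Davis--Gundy inequality gives
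\[\E|W(u')-W(u)|^4\le C(|u'-u|^2+|u'-u|/n).\]
By Kolmogorov's criterion, the linear interpolation of $W$ on the grid $\tau j/n$ is tight. Since $W(u)+C\sqrt n\,u$ is nondecreasing, $W$ itself is bounded in probability and asymptotically equicontinuous. If $W^J$ interpolates $W$ on the grid $\tau j/J$, integration by parts shows that
\begin{equation}\label{eq:ibp}
\Big|\int f\,dW\Big|\le C\|f\|_{BV}\|W-W^J\|_\infty+CJ\|W\|_\infty\int|f|\,du.
\end{equation}
Letting $n\to\infty$ and then $J\to\infty$ proves (i).

(ii) If $N_{x0}$ counts the censorings, the product rule yields
\[\frac{Y_x(u)}{nS_x(u)}=\frac{Y_x(0)}n-\int_{[0,u)}\frac{dN_{x0}}{nS_x}-\sum_k\int_{[0,u)}\frac{dW_{xk}}{\sqrt n\,S_x}.\]
The last term is uniformly $o_p(1)$. The rest is nonincreasing and, by (\ref{eq:class}), meets the constraints on a profile up to $o_p(1)$.

(iii) Let $\bs d_{n,xk}$ be $\bs d_{xk}$ with $Y_x/n$ in place of $c_xS_x$. Its variation is $O_p(1)$ because the $Y_x$ are monotone and of order $n$. The compensators cancel from the partial likelihood score, which equals $\sqrt n\sum_x\int\bs d_{n,xk}\,dW_{xk}$ at the true parameter. By (i) and (ii), the observed information divided by $n$ is $\bs\Sigma_k+o_p(1)$, where all quantities are evaluated at $c_n$. It is also uniformly Lipschitz in $\bs\beta_k$. Concavity of the log partial likelihood therefore gives
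\[\sqrt n(\hat{\bs\beta}_k-\bs\beta_k)=\bs\Sigma_k^{-1}\sum_x\int\bs d_{xk}\,dW_{xk}+o_p(1).\]
Expanding the Breslow estimator in $\hat{\bs\beta}_k$ and using (i) again, we obtain, uniformly in $t$,
\[\sqrt n(\hat\Lambda_{xk}-\Lambda_{xk})(t)=\sum_{x'\sim x}\int_0^t\frac{\lambda_{xk}}{\bar m_{xk}}\,dW_{x'k}+\int_0^t\bs d_{xk}^T\,d\Lambda_{xk}\;\sqrt n(\hat{\bs\beta}_k-\bs\beta_k)+o_p(1).\]
These processes are bounded in probability and asymptotically equicontinuous. The functional delta method \citep[Theorem~3.9.4 and Lemma~3.9.17]{vdvw}, applied along weakly convergent subsequences, gives
$U_n(t)=\sqrt n\sum_{x,k}\int H_{xk}\,d(\hat\Lambda_{xk}-\Lambda_{xk})+o_p(1)$.
Inserting the two expansions yields (iii).
\end{proof}

Let $\hat\phi_t$ be the plug-in version of (\ref{eq:phi}), with $Y_x/n$ in place of $c_xS_x$, and set $\hat\sigma_t^2=n^{-1}\sum_{x,k}\int\hat\phi_{t,xk}^2\,dN_{xk}$. Given i.i.d.\ multipliers $G_i$ with mean zero and variance one, the \emph{wild bootstrap} process is
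\[U_n^*(t)=n^{-1/2}\sum_{i,k}G_i\int\hat\phi_{t,X_ik}\,dN_{ik}.\]
The \emph{influence function} approach replaces $N_{ik}$ by the estimated residual $\hat M_{ik}$. \emph{Efron's bootstrap} refits the models to subjects drawn with replacement, using Breslow's convention for ties, and takes $U_n^*=\sqrt n(\widehat{ATE}{}^*-\widehat{ATE})$ with $Q_n$ held fixed. In each case $\hat q$ is the conditional $(1-\alpha)$-quantile of $\sup_{\mathcal T}|U_n^*(t)|/\hat\sigma_t$, and the confidence band is $\widehat{ATE}(t)\pm\hat q\,\hat\sigma_t/\sqrt n$.

Let $\G_c$ be the centered Gaussian process with covariance $\langle\cdot,\cdot\rangle_c$, and let $q_\alpha(c)$ be the $(1-\alpha)$-quantile of $\sup_{\mathcal T}|\G_c(e_{c,t})|$.

\begin{theorem}\label{thm:boot}
For every sequence in $\mathfrak D$ and each of the three schemes, $\hat q=q_\alpha(c_n)+o_p(1)$. Moreover, $U_n(t)/\hat\sigma_t=\M(e_{c_n,t})+o_p(1)$ uniformly on $\mathcal T$.
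\end{theorem}

\begin{proof}
The preceding proof shows that $\hat\phi_t-\phi_{c_n,t}$ tends to zero uniformly in $(u,t)$ and that $\sup_t\|\hat\phi_t\|_{BV}=O_p(1)$. Hence $\hat\sigma_t=\sigma_{c_n,t}+o_p(1)$ uniformly, which gives the second claim.

For Efron's bootstrap, let $G_i+1$ be the number of times subject $i$ is drawn. Define $W^*_{xk}$ as the sum, over the subjects of pattern $x$, of $n^{-1/2}G_iN_{ik}$, $n^{-1/2}G_i\hat M_{ik}$ or $n^{-1/2}G_iM_{ik}$ for the three schemes, respectively. Its counting part is a partial sum process or a uniform empirical process, run on a clock proportional to $N_{xk}/n$. This clock is uniformly close to a function with Lipschitz constant $C$. The compensator part, if present, has the form $\int_0^\cdot\xi\,dL$, where $L$ is $\hat\Lambda_{xk}$ or $\Lambda_{xk}$ and $\xi(u)$ has conditional second moment at most one. Its increments are bounded by $|L(u')-L(u)|^{1/2}(\int\xi^2dL)^{1/2}$. Thus $W^*_{xk}$ is conditionally bounded in probability and asymptotically equicontinuous.

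It follows that, uniformly in $t$,
\begin{equation}\label{eq:bootrep}
U_n^*(t)=\sum_{x,k}\int(\phi_{c_n,t})_{xk}\,dW^*_{xk}+o_p(1).
\end{equation}
For the multiplier schemes this is a consequence of (\ref{eq:ibp}). Efron's resample has risk sets $Y_x+o_p(n)$ and residual processes $W_{xk}+W_{xk}^*$. The proof of Lemma~\ref{lem:rep}(iii) only used the form of the risk sets and the boundedness and equicontinuity of the residual processes. It therefore applies to the resample, and subtraction gives (\ref{eq:bootrep}).

The variables $\one\{X_i=x\}[M_{ik}(u)M_{il}(u')-\one\{k=l\}\int_0^{u\wedge u'}Y_i\,d\Lambda_{xk}]$ are terminal values of bounded calendar-time martingales that are orthogonal for distinct $i$. Their average is $O_p(n^{-1/2})$. Also $M_{xk}/n\to0$ and $\max_i\|\hat M_{ik}-M_{ik}\|_\infty\to0$ in probability. In all three schemes, the conditional covariance of $W^*_{xk}(u)$ and $W^*_{x'l}(u')$ is consequently $\one\{x=x',k=l\}\int_0^{u\wedge u'}m_{xk}+o_p(1)$, evaluated at $c_n$.

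From any subsequence, pass to one along which these conditional statements hold almost surely (for $u,u'$ in a countable dense set), and fix the data. By Helly's theorem, every further subsequence contains one with $c_n\to c\in\mathcal C$ pointwise. Along it, the Lindeberg--Feller theorem, (\ref{eq:ibp}) and (\ref{eq:bootrep}) show that $U_n^*/\hat\sigma$ converges weakly to $\G_c(e_{c,\cdot})$. So does $\G_{c_n}(e_{c_n,\cdot})$, by (\ref{eq:reg}). The norm of a nonzero centered Gaussian process has support $[0,\infty)$, so its quantiles are unique. Hence $\hat q$ and $q_\alpha(c_n)$ both tend to $q_\alpha(c)$.
\end{proof}

All three schemes thus treat the realized profile as if it had been fixed in advance.

\section{Worst-case error of the confidence bands}\label{sec:worst}

Fix one of the schemes and let $\zeta=\Phi^{-1}(1-\alpha/2)$, so that $\alpha\asymp\zeta^{-1}e^{-\zeta^2/2}$ as $\alpha\to0$. For $\delta\ge0$, define
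\[\alpha^*_\delta=\sup_{\mathfrak D}\ \limsup_{n\to\infty}P\Big(\sup_{t\in\mathcal T}\frac{|U_n(t)|}{\hat\sigma_t}>\hat q+\delta\zeta^{-1/3}\Big).\]
The worst-case error of the ordinary band is $\alpha_0^*$.

\subsection{The cube-root law}

Let $\G$ be the isonormal Gaussian process on a Hilbert space. The \emph{Wills functional} of a subset $A$ is
\[\W(A)=\sup_{A'\subset A\text{ finite}}\E\max_{f\in A'}\exp\{\G(f)-\|f\|^2/2\}\]
\citep{vitale}. In universal coding it is known as the Shtarkov integral \citep{shtarkov,mourtada}. For a family $v=(v_x)_{x\in\X}$ of Euclidean vectors, consider the set of vector-valued functions
\[\mathcal K(v)=\Big\{\sum_xv_xg_x:\ g_x:[0,1]\to[0,1]\text{ nondecreasing}\Big\}\]
with the $L^2[0,1]$ norm, and put
\begin{equation}\label{eq:p}
p(v)=\lim_{r\to\infty}r^{-2/3}\log\W(r\mathcal K(v)).
\end{equation}
The limit exists by Lemma~\ref{lem:wills} below. For $(c,t)\in\mathcal C\times\mathcal T$, define $v_x(u)\in\mathbb R^{\X\times\{1,\dots,K\}}$ by
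\begin{equation}\label{eq:v}
(v_x)_{x'k}=\one\{x'\sim x\}\sqrt{m_{x'k}}\;\frac{m_{xk}}{\bar m_{xk}}\,(e_{c,t})_{xk}.
\end{equation}
This vector describes how the standardized influence function moves when subjects of pattern $x$ are censored. If $c$ is absolutely continuous, with censoring hazards $\ell_x=\gamma_x'$, let
\[\kappa(c,t)=\int p\big((\ell_x(u)v_x(u))_{x\in\X}\big)\,du,\qquad\kappa=\sup_{c,t}\kappa(c,t),\]
where the supremum is over all absolutely continuous profiles and all $t\in\mathcal T$.

\begin{theorem}\label{thm:main}
For each of the three schemes and every $\delta\ge0$,
\[\alpha_\delta^*=\alpha\exp\{(\kappa-\delta+o(1))\,\zeta^{2/3}\}\qquad\text{as }\alpha\to0.\]
This remains true if $\mathfrak D$ is restricted to designs in which entry times and patterns are fixed in advance and only the dates of last follow-up are chosen, at a single interim look.
\end{theorem}

Thus, for all small $\alpha$, the widened band keeps its level under every sequence in $\mathfrak D$ if $\delta>\kappa$, and it fails to do so if $\delta<\kappa$. The exponent has a simple explanation. Changing a profile by $1/N$ on an interval of length $1/N$ moves $\zeta e_{c,t}$ by about $\zeta N^{-3/2}$. This is of order one when $N\approx\zeta^{2/3}$. The design can therefore make about $\zeta^{2/3}$ separate choices, each of which multiplies the error by a constant.

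The proof rests on three lemmas, which are proved in the appendix. Call a pseudometric $\rho$ on a set $A$ \emph{Hilbertian} if it is induced by a map into a Hilbert space, and write $\W(A,\rho)$ for the Wills functional of the image. Let $\overline p(A,\rho)$ and $\underline p(A,\rho)$ be the upper and lower limits of $r^{-2/3}\log\W(A,r\rho)$. Part (i) of the first lemma, whose contraction property is due to \citet{mourtada}, shows that these quantities depend on $\rho$ only.

\begin{lemma}\label{lem:wills}
\begin{enumerate}
\item[(i)] $\W\ge1$ does not increase under $1$-Lipschitz maps. It is multiplicative over orthogonal products and subadditive over unions.
\item[(ii)] If Hilbertian pseudometrics on $A$ satisfy $\rho\le\rho_1+\rho_2$, then
\[\overline p(A,\rho)^{3/4}\le\overline p(A,\rho_1)^{3/4}+\overline p(A,\rho_2)^{3/4},\qquad\underline p(A,\rho)^{3/4}\le\underline p(A,\rho_1)^{3/4}+\overline p(A,\rho_2)^{3/4}.\]
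Further summands $\rho_j$ add further terms $\overline p(A,\rho_j)^{3/4}$.
\item[(iii)] If $A$ is a bounded set of pairs $(y,t)$, with $y$ Euclidean, $t\in[0,\tau]$ and $\rho^2=|y-y'|^2+|t-t'|$, then $\W(A,r\rho)$ grows at most polynomially in $r$.
\item[(iv)] The limit (\ref{eq:p}) exists, $p^{3/4}$ is subadditive, and $\log\W(\mathcal K(v))\le p(v)\le C\sum_x|v_x|^{2/3}$. If the $v_x$ are orthogonal, then $p(v)=\frac32\sum_x|v_x|^{2/3}$.
\end{enumerate}
\end{lemma}

The second lemma bounds what any design can achieve.

\begin{lemma}\label{lem:bound}
Let $A$ be a deterministic set that is bounded in $\|\cdot\|_{BV}$, and let $\tilde c$ be deterministic, positive and bounded. For every sequence in $\mathfrak D$ and every $h\in\mathbb R$,
\[\limsup_nP\Big(\sup_{f\in A}\big\{\M(f)-\tfrac12\|f\|_{c_n}^2\big\}\ge h,\ \ Y_x\le n\tilde c_xS_x\text{ a.e.\ for all }x\Big)\le e^{-h}\,\W(A,\|\cdot\|_{\tilde c}).\]
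\end{lemma}

The third evaluates this bound near a given profile. Let $u_j=j\tau/J$ and $I_j=(u_{j-1},u_j)$. Call $c^\circ\in\mathcal C$ a \emph{$J$-profile} if $\gamma^\circ$ is continuous and linear on each $I_j$. Given also $t^\circ\in\mathcal T$, let $\mathcal N$ be the set of all $(c,t)\in\mathcal C\times\mathcal T$ with
\[|t-t^\circ|\le J^{-2},\qquad\max_{x,j}|\gamma_x(u_j)-\gamma_x^\circ(u_j)|\le J^{-2}.\]
Let $\mathcal N_0$ be the subset on which both differences vanish.

\begin{lemma}\label{lem:local}
Let $\tilde c$ satisfy $\gamma_x^\circ(u_{j-1})-2J^{-2}\le-\log\tilde c_x\le\gamma_x^\circ(u_j)$ on each $I_j$, and let $\rho$ be the distance $\|e_{c,t}-e_{c',t'}\|_{\tilde c}$. As $J\to\infty$, uniformly in $c^\circ$, $t^\circ$ and $\tilde c$,
\[\kappa(c^\circ,t^\circ)-o(1)\le\underline p(\mathcal N_0,\rho)\le\overline p(\mathcal N,\rho)\le\kappa(c^\circ,t^\circ)+o(1).\]
Moreover, $\kappa<\infty$. If $c^J$ is the $J$-profile interpolating an absolutely continuous profile $c$, then $\kappa(c^J,t)\to\kappa(c,t)$.
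\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Markov's inequality, (\ref{eq:reg}) and Lemma~\ref{lem:wills}(i) and (iii) give, for $q\ge1$,
\[P\Big(\sup_t|\G_c(e_{c,t})|>q\Big)\le2e^{-q^2/2}\,\W(\{qe_{c,t}:t\in\mathcal T\})\le Cq^Ce^{-q^2/2}.\]
Hence $\zeta\le q_\alpha(c)\le\zeta+C\zeta^{-1}\log\zeta$ for small $\alpha$ and all $c$. Put $q_-=\zeta+\delta\zeta^{-1/3}$ and $q_+=q_-+2C\zeta^{-1}\log\zeta$. By Theorem~\ref{thm:boot}, the critical value is at least $q_--o_p(1)$, and it is at most $q_+-C\zeta^{-1}\log\zeta+o_p(1)$. Note that
\begin{equation}\label{eq:q}
q_\pm\sim\zeta,\qquad e^{-q_\pm^2/2}=\alpha\exp\{-(\delta+o(1))\zeta^{2/3}\}.
\end{equation}

\emph{Upper bound.} Write $q=q_-$ and fix $J$. Finitely many sets $\mathcal N$, not depending on $\alpha$, cover $\mathcal C\times\mathcal T$. For each of them, let $\tilde c_x=\exp\{2J^{-2}-\gamma_x^\circ(u_{j-1})\}$ on $I_j$. Suppose the band fails at a time $t$ with $(c_n,t)\in\mathcal N$. By Theorem~\ref{thm:boot}, one of the functions $f=\pm qe_{c_n,t}$ then satisfies
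\[\M(f)-\tfrac12\|f\|_{c_n}^2\ge q^2/2-o_p(1).\]
Also $c_n\le e^{-J^{-2}}\tilde c$, so that $Y_x\le n\tilde c_xS_x$ outside an event of vanishing probability. Lemma~\ref{lem:bound} yields
\[\alpha_\delta^*\le2e^{-q^2/2}\sum_{\mathcal N}\W(\mathcal N,q\rho).\]
Let $\alpha\to0$ and then $J\to\infty$. The upper bound follows from Lemma~\ref{lem:local} and (\ref{eq:q}).

\emph{Lower bound: the design.} Fix $t$ and an absolutely continuous profile $c^\dagger$, and let $c^\circ$ be its interpolating $J$-profile. We identify $\mathcal N_0$ with the set of profiles that agree with $c^\dagger$ at the nodes, and we drop $t$ from the notation. Let $\lc$ be the smallest element of $\mathcal N_0$. From now on, norms and inner products refer to $\lc$, $\G=\G_{\lc}$ and $q=q_+$. Define
\[g_c=e_c-\langle e_c,e_{\lc}\rangle e_{\lc},\qquad A=\{g_c:c\in\mathcal N_0\}.\]
All elements of $\mathcal N_0$ approach $c^\dagger$ uniformly as $J\to\infty$. Therefore $\sup_c\|g_c\|\le\eta_J$ for some positive $\eta_J\to0$. The projection removes one bounded coordinate, so Lemmas~\ref{lem:wills} and~\ref{lem:local} give
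\begin{equation}\label{eq:A}
\kappa(c^\dagger,t)-o(1)\le\underline p(A)\le\overline p(A)\le\kappa+o(1)\qquad(J\to\infty).
\end{equation}
Fix $J$ so large that $\eta_J^2\le1/2$ and $\overline p(A)<\kappa+1$. For each small $\alpha$, choose a finite menu of profiles in $\mathcal N_0$, with distinct $g_c$, such that $\W(\{qg_c:c\text{ in the menu}\})\ge\W(qA)/2$.

The study enrolls $\lfloor nc_x^\dagger(0)\rfloor$ independent subjects of pattern $x$. Under a profile $c$, the $i$th of them has planned follow-up $T_{xi}(c)=\sup\{u:c_x(u)\ge i/n\}$. This subject enters at calendar time $\tau-T_{xi}(\lc)$, and the interim look takes place at calendar time $\tau$. Let $\M^0$ be $\M$ computed from the interim data. The design selects the profile $\hat c$ from the menu that maximizes
\[q\M^0(g_c)-q^2\|g_c\|^2/2,\]
and it censors each subject at study time $T_{xi}(\hat c)$. This is feasible since $T_{xi}(\hat c)\ge T_{xi}(\lc)$. The resulting sequence belongs to $\mathfrak D$, and $\M(e_{c_n})=\M(e_{\hat c})+o_p(1)$ by Lemma~\ref{lem:rep}.

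\emph{Lower bound: the error probability.} Suppose follow-up were completed according to a fixed $c$ in the menu. By the central limit theorem, the final statistic $\M(e_c)$ and the interim statistics $\M^0(g_{c'})$ would converge jointly to a standard normal $Z_c$ and to $\G(g_{c'})$, with covariances $\langle e_c,g_{c'}\rangle=\langle g_c,g_{c'}\rangle$. Thus $Z_c-\G(g_c)$ has variance $1-\|g_c\|^2$ and is independent of all $\G(g_{c'})$.

In the limit, the maximizer $g=g_{\hat c}$ is almost surely unique. Summing over the possible selections, we find that
\begin{equation}\label{eq:cond}
\alpha_\delta^*\ge\E\big[1-\Phi(D)\big],\qquad D=\frac{q-\G(g)}{\sqrt{1-\|g\|^2}}.
\end{equation}
With $L=\exp\{q\G(g)-q^2\|g\|^2/2\}$ and $R=\G(g)-q\|g\|^2$, we have $\E L\ge\W(qA)/2$ and
\begin{equation}\label{eq:square}
\frac{D^2}2=\frac{q^2}2-\log L+\frac{R^2}{2(1-\|g\|^2)}.
\end{equation}
To control the last term, observe that for $|h|\le q$,
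\[\E[Le^{hR}]=\E\exp\Big\{(q+h)\G(g)-\frac{(q+h)^2}2\|g\|^2+\frac{h^2}2\|g\|^2\Big\}\le e^{h^2\eta_J^2/2}\,\W(2qA).\]
Take $r=2(\kappa+1)^{1/2}\eta_Jq^{1/3}$ and $h=\pm r/\eta_J^2$. For large $q$, this gives
\[\E[L;\,|R|>r]\le2\exp\{-2(\kappa+1)q^{2/3}\}\,\W(2qA)\le\tfrac14,\]
so $\E[L;\,|R|\le r]\ge\W(qA)/4$. On the event $|R|\le r$ we have $1\le D\le2q$, and hence $1-\Phi(D)\ge e^{-D^2/2}/(Cq)$. Now (\ref{eq:cond}) and (\ref{eq:square}) imply
\[\alpha_\delta^*\ge\frac1{Cq}\exp\Big\{-\frac{q^2}2-4(\kappa+1)\eta_J^2q^{2/3}\Big\}\,\W(qA).\]
Let $\alpha\to0$ and then $J\to\infty$, using (\ref{eq:q}) and (\ref{eq:A}). Taking the supremum over $c^\dagger$ and $t$ completes the proof.
\end{proof}

In this construction, nobody is followed for more than $\tau/J$ after the look. The statistics that guide the decision are, moreover, asymptotically independent of the interim estimate of $ATE_n(t)$.

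\subsection{A universal constant and the nonparametric g-formula}

In the saturated model, $\widehat{ATE}$ is asymptotically equivalent to a standardized difference of Aalen--Johansen estimators, or of Kaplan--Meier estimators if $K=1$. This model turns out to be the least favorable one.

\begin{theorem}\label{thm:sat}
For every model of Section~\ref{sec:setting}, $0<\kappa\le\frac32\Gamma^{2/3}$. In the saturated model, $\kappa=\frac32\Gamma^{2/3}$, whatever the hazards, the number of causes, $\varepsilon$ and $\mathcal T$. In that case,
\[\alpha_0^*=\alpha\exp\big\{\big(\tfrac32+o(1)\big)(\Gamma\zeta)^{2/3}\big\}.\]
\end{theorem}

\begin{proof}
Write $e=e_{c,t}$ and $w_x=\sum_km_{xk}e_{xk}^2$, so that $\sum_x\int w_x\,du=1$. The vectors $\tilde v_x$ with entries $\one\{x'=x\}\sqrt{m_{xk}}\,e_{xk}$ are orthogonal, and $|\tilde v_x|^2=w_x$. By (\ref{eq:v}), $v_x$ is the orthogonal projection of $\tilde v_x$ onto the vectors $(\sqrt{m_{x'k}}\,h_{x'k})$ with $h_{\cdot k}$ constant on strata. Lemma~\ref{lem:wills}(i) and (iv) and H\"older's inequality give
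\begin{equation}\label{eq:holder}
\kappa(c,t)\le\frac32\sum_x\int\ell_x^{2/3}w_x^{1/3}\,du\le\frac32\Big(\sum_x\int\ell_x\,du\Big)^{2/3}\le\frac32\Gamma^{2/3}.
\end{equation}
For positivity, choose all $\ell_x>0$, and note that $p(v)\ge\frac32\max_x|v_x|^{2/3}$ and that $v_x\ne0$ wherever $w_x>0$.

In the saturated model $v_x=\tilde v_x$, so the first inequality in (\ref{eq:holder}) is an equality. Here $w_x=V_x/(c_x\sigma_{c,t}^2)$, where $V_x=\sum_kH_{xk}^2\lambda_{xk}/S_x$ depends on $c$ only through $c(0)$. Fix $c(0)$ and take $c_x(u)=c_x(0)-\mu\int_0^uV_x$, with $\mu>0$ chosen so that $\sum_x\int\ell_x\,du=\Gamma$. Then $\ell_x=\mu\sigma_{c,t}^2w_x$, and the other two inequalities are equalities as well.
\end{proof}

\subsection{The Cox model under the null hypothesis and the log-rank test}

When two groups share a baseline hazard, censoring in one group and in the other moves the influence function in opposite directions. Monotone functions are then replaced by functions of bounded variation, and a new constant appears. Let $\omega_0=1.19967\ldots$ be the positive root of $\omega\tanh\omega=1$.

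\begin{theorem}\label{thm:cox}
Let $\X=\{0,1\}$ form a single stratum, let the treatment be the only regressor, and suppose that $\bs\beta_1=\dots=\bs\beta_K=0$. Then $\kappa=\frac32(\omega_0\Gamma/2)^{2/3}$. In particular, the worst-case asymptotic type I error of the two-sided log-rank test over $\mathfrak D$ is
\[\alpha\exp\big\{\big(\tfrac32+o(1)\big)(\omega_0\Gamma\zeta/2)^{2/3}\big\}.\]
\end{theorem}

The required value of $p$ is computed in the appendix.

\begin{lemma}\label{lem:tv}
For a unit vector $v$ and $r_1,r_2\ge0$, we have $p(r_1v,-r_2v)\le\frac32\{\omega_0(r_1+r_2)\}^{2/3}$, with equality if $r_1=r_2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cox}]
Both groups have the same $S$ and $\lambda_k$, and $H_{0k}=-H_{1k}$. Hence $e_{ak}=b_k(a-\pi)/\sigma_{c,t}$ with $\pi=c_1/(c_0+c_1)$. From (\ref{eq:v}) we obtain $v_0=-v_1$ and $|v_1|^2=\pi(1-\pi)w\le w/4$, where $w=w_0+w_1$ integrates to one. Lemma~\ref{lem:tv} and H\"older's inequality give
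\[\kappa(c,t)\le\frac32\Big(\frac{\omega_0}2\Big)^{2/3}\int(\ell_0+\ell_1)^{2/3}w^{1/3}\,du\le\frac32\Big(\frac{\omega_0\Gamma}2\Big)^{2/3}.\]
Equality holds if $c_0=c_1$, $c_0(\tau)=e^{-\Gamma/2}c_0(0)$ and $\ell_0\propto w$. The last condition means that $(1/c_0)'\propto S\sum_kb_k^2\lambda_k$. For a probability vector $\vartheta$, define
\[1/c_0(u)=1/c_1(u)=2+\mu\int_0^uS\sum_k\vartheta_k\lambda_k,\]
with $\mu$ determined by $c_0(\tau)=e^{-\Gamma/2}/2$. The corresponding $b_k$ are continuous in $\vartheta$ and do not all vanish. By Brouwer's theorem, $\vartheta\mapsto(b_k^2/\sum_lb_l^2)_k$ has a fixed point, which gives equality.

For $K=1$, $e_{c,t}$ does not depend on $t$, so $q_\alpha(c)=\zeta$. By Lemma~\ref{lem:rep}(i) and (ii), the standardized log-rank statistic is $\M(e_{c_n,t})+o_p(1)$. The proof of Theorem~\ref{thm:main} therefore applies to it unchanged.
\end{proof}

\section{Discussion}\label{sec:discussion}

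If the realized profile converges to a deterministic limit, Theorem~\ref{thm:boot} and the martingale central limit theorem give nominal coverage for all three resampling schemes, whether or not the subjects are independent. If it does not, the martingale origin of the wild bootstrap offers no additional protection. Its advantage in the simulations of \citet{rbf} is thus not a first-order property of the designs considered here.

For small $\alpha$, the dominant source of error is the timing of censoring. Repeated looks, changes of the sample size by a bounded factor and response-adaptive allocation add nothing to the constant $\kappa$ that is already reached by choosing the dates of last follow-up once. Theorem~\ref{thm:sat} also provides a correction that requires no knowledge of the hazards: any $\delta>\frac32\Gamma^{2/3}$ restores the level for all sufficiently small $\alpha$.

The results have three limitations. First, we let $n\to\infty$ and then $\alpha\to0$, and the $o(1)$ term is not quantified. The formulas should not be read as numerical approximations at $\alpha=0.05$. Second, the least favorable designs are tuned to the true hazards. They determine what can be guaranteed when the decision rules are unknown, and they do not describe a typical event-driven trial. Third, the covariates are categorical. Continuous covariates call for a different measure of total censoring, and left truncation for profiles that are not monotone. It also remains open whether $p(v)$ has a closed form for general families of vectors, as needed to evaluate $\kappa$ in Cox models with several causes and nonzero effects.

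\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:wills}]
(i) Only the contraction property needs an argument, and we recall its proof by Gaussian interpolation. Let $A$ be finite, let $\varphi$ be $1$-Lipschitz, and let $\G'$ be an independent isonormal process. Let $Z_f(s)$ be $\sqrt s\,\G(f)+\sqrt{1-s}\,\G'(\varphi f)$ minus half its variance. For $N\ge1$, the function $h(y)=(\sum_fe^{Ny_f})^{1/N}$ satisfies $\sum_g\partial_{fg}h=\partial_fh$, and $\partial_{fg}h\le0$ for $f\ne g$. Gaussian integration by parts gives
\[\frac d{ds}\E h(Z(s))=-\frac14\sum_{f\ne g}\big(\|f-g\|^2-\|\varphi f-\varphi g\|^2\big)\,\E\,\partial_{fg}h(Z(s))\ge0.\]
Letting $N\to\infty$ yields $\W(\varphi A)\le\W(A)$.

(ii) If $\rho\le\sum_j\rho_j$, then $\rho^2\le\sum_j\rho_j^2/s_j$ for positive $s_j$ with sum one. By (i),
\[\W(A,r\rho)\le\prod_j\W(A,r\rho_j/\sqrt{s_j}).\]
Take logarithms and limits, and use $\inf_s\sum_js_j^{-1/3}P_j=(\sum_jP_j^{3/4})^{4/3}$.

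(iii) An interval of length $r$ is a union of $\lceil r\rceil$ intervals of length at most one. The set $\{r\one_{[0,t]}:t\le\tau\}$, which realizes the metric $r|t-t'|^{1/2}$, is a union of $\lceil r^2\tau\rceil$ sets isometric to subsets of $\{\one_{[0,t]}:t\le1\}$. The claim follows from (i).

(iv) For a compact convex set with intrinsic volumes $V_j$, one has $\W=\sum_j(2\pi)^{-j/2}V_j$ \citep{tsirelson,vitale}. \citet{gao} showed that the monotone functions from $[0,1]$ to $[0,1]$ of a given direction have $V_j=\pi^{j/2}/\{j!\,(j/2)!\}$. For a single vector of length $r$, Stirling's formula therefore gives
\[\W(\mathcal K(r))=\sum_{j\ge0}\frac{(r/\sqrt2)^j}{j!\,(j/2)!}=\exp\big\{\big(\tfrac32+o(1)\big)r^{2/3}\big\},\]
the largest terms having $j\approx r^{2/3}$. The orthogonal case follows by multiplicativity. The general upper bound follows from (i) and $|\sum_xv_xg_x|^2\le|\X|\sum_x|v_x|^2g_x^2$.

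We shall repeatedly use the following scaling relation.
\begin{equation}\label{eq:scale}
\parbox{0.85\textwidth}{On an interval of length $h$, the functions $\sum_xv_xg_x$, with each $g_x$ nondecreasing and confined to a given interval of length $\Delta_x$, form a set isometric to $\mathcal K((\sqrt h\,\Delta_xv_x)_x)$.}
\end{equation}
Concatenating $N$ blocks with $h=\Delta_x=1/N$ shows that $\log\W(N^{3/2}\mathcal K(v))\ge N\log\W(\mathcal K(v))$. By monotonicity in $r$,
\[\log\W(r\mathcal K(v))\ge\lfloor(r/r_0)^{2/3}\rfloor\log\W(r_0\mathcal K(v))\qquad\text{for all }r,r_0>0.\]
Hence the limit (\ref{eq:p}) exists and equals the supremum over $r$. Finally, apply (ii) to the set of families $(g_x)$ to see that $p^{3/4}$ is subadditive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
First let $A$ be finite, and let $\bar V$ be its Gram matrix for $\langle\cdot,\cdot\rangle_{\tilde c}$. The calendar-time martingale with terminal value $(\M(f))_{f\in A}$ has a continuous predictable covariation matrix, which increases in the positive semidefinite order. Stop it when this matrix ceases to be dominated by $\bar V$. Denote the stopped terminal values of the martingale and the matrix by $Z$ and $V$, so that $V\preceq\bar V$. On the event in the lemma the stopping has no effect, and there $V_{ff}=\|f\|_{c_n}^2+o_p(1)$.

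Given the data, let $\xi$ be centered Gaussian with covariance $\bar V-V$. For each fixed vector $y$, the exponential martingale of the counting processes gives $\E\exp(y^TZ-y^TVy/2)=1+O(n^{-1/2})$. Indeed, the jumps are $O(n^{-1/2})$ and the total compensator is at most $Cn$. Consequently,
\[\E\exp\{y^T(Z+\xi)\}\to\exp(y^T\bar Vy/2).\]
Thus $Z+\xi$ converges in law to a centered Gaussian vector with covariance $\bar V$, and its exponential moments are bounded. By the conditional Jensen inequality,
\[\E\max_fe^{Z_f-V_{ff}/2}\le\E\max_fe^{Z_f+\xi_f-\bar V_{ff}/2}\longrightarrow\W(A,\|\cdot\|_{\tilde c}).\]
Markov's inequality proves the claim for finite $A$.

A general $A$ is totally bounded in $L^1$. For any $\eta>0$, (\ref{eq:ibp}) provides a finite subset such that restricting the supremum to it loses more than $\eta$ with limiting probability at most $\eta$. Apply the finite case and let $\eta\to0$.
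\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
The $v_x$ are uniformly bounded, so Lemma~\ref{lem:wills}(iv) and H\"older's inequality give $\kappa\le C$. By subadditivity of $p^{3/4}$ and Minkowski's inequality, any two families of vector-valued functions satisfy
\begin{equation}\label{eq:cont}
\Big|\Big(\int p(v)\,du\Big)^{3/4}-\Big(\int p(v')\,du\Big)^{3/4}\Big|\le C\Big(\sum_x\int|v_x-v_x'|^{2/3}du\Big)^{3/4}.
\end{equation}
For the interpolants $c^J$, the vectors (\ref{eq:v}) converge uniformly and the censoring hazards converge in $L^1$. The last assertion follows from (\ref{eq:cont}).

For the main assertion, write (\ref{eq:phi}) as $e_{c,t}(u)=\Psi(u,\gamma(u),y,t)$, where $y=(Q,\bs b_1,\dots,\bs b_K)/\sigma_{c,t}$ ranges over a bounded Euclidean set. With $y$ held fixed, differentiation gives
\[\frac{\partial\Psi_{x'k}}{\partial\gamma_x}=\one\{x'\sim x\}\frac{m_{xk}}{\bar m_{xk}}\Psi_{xk}.\]
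Thus $v_x=\sqrt m\,\partial\Psi/\partial\gamma_x$, with entrywise multiplication. These derivatives are bounded, and they are uniformly continuous in all arguments on each of the sets $\{u\le t\}$ and $\{u>t\}$. Changing $(y,t)$ to $(y',t')$ changes $\Psi$ in $\|\cdot\|_{\tilde c}$ by at most
\[\rho_3=C(|y-y'|^2+|t-t'|)^{1/2}.\]

Let $h=\tau/J$, let $\Delta_{jx}$ be the increment of $\gamma_x^\circ$ over $I_j$, and put $\Delta'_{jx}=\Delta_{jx}+2J^{-2}$. On $I_j$, the functions $\gamma_x$ arising from $\mathcal N$ stay in one interval of length $\Delta_{jx}'$. Since $\sum_{j,x}\Delta_{jx}'\le C$, we have $\int|\gamma-\gamma^\circ|\,du\le C/J$ and hence $|y-y^\circ|\le C/J$ on $\mathcal N$.

Call $I_j$ \emph{bad} if $\sum_x\Delta_{jx}>J^{-1/2}$ or if its distance from $t^\circ$ is at most $J^{-2}$. There are at most $CJ^{1/2}$ bad blocks. Let $v_{jx}$ be the vector (\ref{eq:v}) for $(c^\circ,t^\circ)$ at the midpoint of $I_j$, and let $\tilde m_{xk}=\tilde c_xS_x\lambda_{xk}$. By uniform continuity, there are numbers $\eta_j$ such that $v_{jx}$ is within $\eta_j$ of $v_x(u)$ and of $\sqrt{\tilde m}\,\partial\Psi/\partial\gamma_x$. This holds for all $u\in I_j$, all values of $\gamma$ in the intervals just described, and all $(y,t)$ arising from $\mathcal N$. We may take $\eta_j=C$ on bad blocks and $\eta_j=o(1)$, uniformly, on the others. In particular, $\sum_jh\eta_j^2\to0$, and H\"older's inequality gives
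\begin{equation}\label{eq:small}
\sum_{j,x}(\sqrt h\,\eta_j\Delta_{jx}')^{2/3}\le\Big(\sum_{j,x}h\eta_j^2\Big)^{1/3}\Big(\sum_{j,x}\Delta_{jx}'\Big)^{2/3}\longrightarrow0.
\end{equation}

For two elements of $\mathcal N$, let $D_x$ be the difference between their functions $\gamma_x$. Integrating $\partial\Psi/\partial\gamma$ along the line segment between their values shows that $|\rho-\rho_1|\le\rho_2+\rho_3$, where
\[\rho_1^2=\sum_j\int_{I_j}\Big|\sum_xv_{jx}D_x\Big|^2du,\qquad\rho_2^2=|\X|\sum_{j,x}\eta_j^2\int_{I_j}D_x^2\,du.\]
By Lemma~\ref{lem:wills}, (\ref{eq:scale}) and (\ref{eq:small}), $\overline p(\mathcal N,\rho_2)\to0$ and $\overline p(\mathcal N,\rho_3)=0$. In view of Lemma~\ref{lem:wills}(ii), it remains to treat $\rho_1$.

Under $\rho_1$, the set $\mathcal N_0$ is isometric to the product over $j$ of the sets $\mathcal K((\sqrt h\Delta_{jx}v_{jx})_x)$. The set $\mathcal N$ embeds in the same product with $\Delta'$ in place of $\Delta$. Since $p$ is homogeneous of degree $2/3$,
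\[\sum_jh\,p\big((\Delta_{jx}v_{jx}/h)_x\big)=\underline p(\mathcal N_0,\rho_1)\le\overline p(\mathcal N,\rho_1)\le\sum_jh\,p\big((\Delta_{jx}'v_{jx}/h)_x\big).\]
On $I_j$, both arguments of $p$ differ from $\ell_x^\circ v_x$ by at most $\eta_j\Delta_{jx}/h+C/J$. By (\ref{eq:cont}) and (\ref{eq:small}), both sums equal $\kappa(c^\circ,t^\circ)+o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
We may take $v=1$. Put $p_0=p(\frac12,-\frac12)$. Concatenate two blocks of length $1/2$ on which the increasing and decreasing parts have ranges $(r_1/2,r_2/2)$ and $(r_2/2,r_1/2)$. By (\ref{eq:scale}) and symmetry,
\[p(r_1,-r_2)\le p_0(r_1+r_2)^{2/3},\]
with equality if $r_1=r_2$. It remains to show that $p_0=\frac32\omega_0^{2/3}$.

\emph{A penalized functional.} For a standard Brownian motion $B$, let
\[Z(T)=\E\sup_\psi\exp\Big\{\int_0^T\psi\,dB-\frac12\int_0^T\psi^2du-\mathrm{TV}(\psi)\Big\}.\]
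The supremum is over step functions, and the total variation includes the initial jump from zero. Restrict $\psi$ to have upward and downward variation at most $rT/2$ each. Since step functions are dense in $\mathcal K$, (\ref{eq:scale}) gives $\log Z(T)\ge T(p_0r^{2/3}-r+o(1))$. Conversely, rounding both variations up to integers and using Lemma~\ref{lem:wills}(iv) gives
\[Z(T)\le\sum_{i,j\ge1}\exp\{2-(i+j)+p_0T^{1/3}(i+j)^{2/3}\}.\]
Hence $Z$ is locally bounded and
\begin{equation}\label{eq:rate}
\lim_{T\to\infty}T^{-1}\log Z(T)=\sup_{r\ge0}(p_0r^{2/3}-r)=\tfrac4{27}p_0^3.
\end{equation}
We identify this number as the abscissa of convergence of the Laplace transform of $Z$.

\emph{A finite grid.} Allow jumps only at $0=t_1<\dots<t_N<t_{N+1}=T$, and put $h_i=t_{i+1}-t_i$. Let $\psi_i$ be the values of $\psi$, with $\psi_0=0$ and $d_i=\psi_i-\psi_{i-1}$. Integrating over the slopes $y_i$ of $B$ on the grid, the restricted version of $Z(T)$ is
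\[\prod_i\Big(\frac{h_i}{2\pi}\Big)^{1/2}\int_{\mathbb R^N}\exp\Big[-\min_\psi\Big\{\frac12\sum_ih_i(y_i-\psi_i)^2+\sum_i|d_i|\Big\}\Big]dy.\]
The unique minimizer is characterized by the taut string conditions \citep[cf.][]{mammen}:
\[y_i=\psi_i+\frac{R_i-R_{i+1}}{h_i},\qquad R_{N+1}=0,\qquad|R_i|\le1,\qquad R_i=\operatorname{sign}d_i\text{ if }d_i\ne0.\]
Call $t_i$ a knot if $d_i\ne0$, and split $\mathbb R^N$ according to the knots and their signs. On each piece, use as coordinates $|d_i|\in(0,\infty)$ at the knots and $R_i\in[-1,1]$ elsewhere.

The knots cut $[0,T]$ into segments, and the Jacobian is block triangular with one block per segment. The block before the first knot has absolute determinant $1/\prod h_i$. A segment of length $l$ that starts at a knot has absolute determinant $l/\prod h_i$, as one sees by multiplying its $i$th row by $h_i$ and summing the rows. Each $|d_i|$ integrates to $\int_0^\infty e^{-d}\,dd=1$. The contribution of a piece is therefore the Brownian density
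\[\prod_i(2\pi h_i)^{-1/2}\exp\{-(R_i-R_{i+1})^2/(2h_i)\},\]
integrated over the free $R_i\in[-1,1]$ and multiplied by the lengths of all segments that start at a knot.

\emph{A Poisson grid.} Now let $t_2,\dots,t_N$ be the points of a Poisson process of rate $\nu$ on $(0,T)$, and denote the average of the restricted functional by $Z_\nu(T)$. The grids can be nested and become dense, so $Z_\nu(T)\uparrow Z(T)$ as $\nu\to\infty$. By the Mecke formula, each knot other than $0$ is integrated with intensity $\nu$. The remaining grid points kill the Brownian motion $R$ at rate $\nu$ while it is outside $[-1,1]$.

Let $G_s$ be the resolvent kernel of this killed process, and put $\omega=\sqrt{2s}$. The function $\chi(r)=G_s(r,1)+G_s(r,-1)$ is even, bounded and continuous. It solves $\chi''/2=(s+\nu\one\{|r|>1\})\chi$ away from $\pm1$, where its derivative jumps by $-2$. Hence
\[\chi(r)=g\,\frac{\cosh\omega r}{\cosh\omega}\quad(|r|\le1),\qquad g=\frac2{\omega\tanh\omega+\sqrt{\omega^2+2\nu}}.\]

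We take Laplace transforms in $T$, segment by segment. The first knot lies at $0$ or later and contributes $2+\nu\int_{-1}^1\chi$, both signs included. Each further knot contributes $-\nu\partial_sg$, where the derivative accounts for the length of the preceding segment. The last segment ends at $R=0$ and contributes $-\partial_s\chi(0)/2$. The piece without knots contributes a number $\Theta\in[0,1/s]$. Altogether,
\[\int_0^\infty e^{-sT}Z_\nu(T)\,dT=\Theta+\Big(1+\nu g\frac{\tanh\omega}\omega\Big)\Big(-\partial_s\frac g{\cosh\omega}\Big)\sum_{j\ge0}(-\nu\partial_sg)^j.\]
As $\nu\to\infty$, we have $\nu g^2\to2$ and
\[-\nu\partial_sg\longrightarrow\frac{\tanh\omega}\omega+1-\tanh^2\omega.\]
The product of the two factors in front of the series tends to $2\tanh^2\omega/(\omega^2\cosh\omega)\in(0,\infty)$. The limiting ratio of the series is below one if $\omega\tanh\omega>1$ and above one if $\omega\tanh\omega<1$. By monotone convergence, the Laplace transform of $Z$ is finite for $s>\omega_0^2/2$ and infinite for $s<\omega_0^2/2$. Comparison with (\ref{eq:rate}) gives $\frac4{27}p_0^3=\omega_0^2/2$, that is, $p_0=\frac32\omega_0^{2/3}$.
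\end{proof}

\end{document}
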